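# The π/4 Threshold for Label-Preserving Optimal Transport under Neural Collapse and Linear Domain Shift

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how much domain shift optimal transport (OT) can undo when the $K$ source prototypes form a regular simplex, as in neural collapse, and the class proportions are known. Suppose the class centers move by a $\delta$-Lipschitz displacement, and each target class lies within distance $r$ of its center. For a simplex of side $\sqrt2$, OT with the squared distance preserves the labels of all such targets if and only if
$$\frac{\delta}{\delta_K}+\sqrt2\,r<1,\qquad \delta_K:=\frac K2\tan\frac{\pi}{2K}=\frac\pi4+O(K^{-2}).$$
No cost function fixed in advance does better, even against linear shifts alone. Strictly beyond the threshold, one example makes every cost that strictly increases with distance mislabel every class, with positive OT scores. For linear shifts and $r=0$, the Euclidean cost used in the OT score of Zhang, Liu and Cloninger succeeds for all $\delta<\pi/4$, so it is optimal up to $O(K^{-2})$. For $r=0$ and $K\ge3$, the labels themselves remain identifiable exactly when $\delta<\sqrt3/2$.

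## 1 Introduction

In prototype-assisted source-free domain adaptation, the source domain is summarized by one mean feature per class. Unlabeled target features can be classified by transporting them onto these prototypes. Zhang, Liu and Cloninger (2025) build a confidence measure, the OT score, on this procedure, and ask which domain shifts leave the transport label-preserving. Motivated by neural collapse (Papyan et al., 2020), they give a sufficient separation condition for two classes and an exact two-class test in terms of dual weights. They compute their score with the Euclidean distance and note that other costs could be used.

For many classes, two explicit sufficient conditions are standard. The first is that each target class stays nearest to its own source class (Rakotomamonjy et al., 2022). In that case no alignment is needed. The second restricts the form of the shift:

**Theorem 1** (Informal; Courty et al., 2017). *OT with the squared distance recovers an affine shift of a finite point set if the linear part is symmetric positive definite.*

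Without symmetry, there is no tolerance that is uniform over prototype sets. A regular $K$-gon rotated by slightly more than $\pi/K$ is mislabeled entirely. Under neural collapse, however, the prototypes form a regular simplex, and one may hope for much more.

**Question: Under neural collapse, what is the largest domain shift for which OT is guaranteed to preserve labels? Can a better cost function increase it?**

We answer the first question exactly, and the second in the negative.

**Contributions** (all for prototypes forming a regular simplex):

- For every convex, permutation-symmetric family of shifts containing the identity, the squared distance succeeds on the whole family whenever any fixed cost does (Theorem 3).
- We find the exact trade-off between shift size and class radius. It is the same for linear and Lipschitz shifts, and beyond it every label can be wrong (Theorem 4).
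- For linear shifts, the Euclidean cost reaches the same limiting constant $\pi/4$ (Theorem 5).
- A score that compares pairs of target samples tolerates larger shifts than any fixed cost when $K\ge4$ and the radius is small. At radius zero and $K\ge3$, it is optimal among all methods (Theorem 7).

**Notation.** We write $\|\cdot\|$ for the Euclidean norm and the operator norm, $[K]=\{1,\dots,K\}$, $e_j$ for the standard basis vectors, and $\mathbf 1$ for the all-ones vector. Logarithms are natural.

## 2 Optimal Transport and Domain Adaptation under Neural Collapse

### 2.1 Domain Shifts

Let $K\ge2$ and $d\ge K-1$. The prototypes $f_1,\dots,f_K\in\mathbb R^d$ are the columns of a matrix $F$ with
$$F^\top F=I-\tfrac1K\mathbf 1\mathbf 1^\top .$$
They form a centered regular simplex of side $\sqrt2$, and $\|F\|=1$.

A *configuration* $\mathbf x=(x_1,\dots,x_K)$ consists of one target sample from each class. We consider two families:
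$$\mathrm{Lin}(\delta,r)=\{\mathbf x:\ \text{for some matrix } E \text{ with } \|E\|\le\delta,\ \ \|x_k-f_k-Ef_k\|\le r \text{ for all } k\},$$
$$\mathrm{Lip}(\delta,r)=\{\mathbf x:\ \text{for some } \delta\text{-Lipschitz map } v,\ \ \|x_k-f_k-v(f_k)\|\le r \text{ for all } k\}.$$
The first is contained in the second.

Each permutation $\sigma$ of $[K]$ induces an orthogonal map $R_\sigma$ that sends $f_k$ to $f_{\sigma(k)}$ and fixes the orthogonal complement of the prototypes. It acts on configurations by $(\sigma\cdot\mathbf x)_{\sigma(k)}=R_\sigma x_k$. A family is *symmetric* if it is invariant under this action. Both families above are convex and symmetric, and contain $\mathbf f=(f_1,\dots,f_K)$.

### 2.2 Semi-discrete Optimal Transport

A *cost* is any function $c:\mathbb R^d\times[K]\to\mathbb R$. It may depend on the prototypes and on the family of shifts, but not on the target data. Examples are $c_p(x,k)=\|x-f_k\|^p$ and the negative logits of any source classifier.

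Given weights $w\in\mathbb R^K$, the OT score of the label $k$ at $x$ is
$$g_w(x,k)=\min_{j\ne k}\,[c(x,j)-w_j]-[c(x,k)-w_k].$$
For $c=c_1$ and optimal dual weights, this is the score of Zhang et al. (2025).

**Definition.** A cost $c$ *recovers* $\mathbf x$ if $\sum_k c(x_k,k)<\sum_k c(x_k,\sigma(k))$ for every permutation $\sigma\neq\mathrm{id}$. It recovers a family if it recovers every member.

A tie with a wrong assignment thus counts as a failure. The following standard lemma connects recovery to distributions and scores.

**Lemma 2.** *Let $c$ be continuous and let $\nu_1,\dots,\nu_K$ be compactly supported probability measures. Then $c$ recovers $\prod_k\operatorname{supp}\nu_k$ if and only if some $w$ satisfies $g_w(x,k)>0$ for all $k$ and all $x\in\operatorname{supp}\nu_k$.*

*In that case, for any positive class proportions $a_k$, consider OT from $\sum_k a_k\nu_k$ to the prototypes with masses $a_k$. The unique optimal plan sends each $\nu_k$ to $f_k$, and $w$ is dual optimal.*

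## 3 Theoretical Analysis

We first compare all costs with $c_2$, then compute the threshold of $c_2$, and finally treat $c_1$. The proofs are in Appendix B.

### 3.1 No Cost Improves on the Squared Distance

**Theorem 3.** *Let $\mathcal X$ be a convex symmetric family of configurations containing $\mathbf f$. If some cost recovers $\mathcal X$, then $c_2$ recovers $\mathcal X$.*

No regularity or symmetry is assumed of the competing cost. The proof turns any failure of $c_2$ into a cycle in which each sample is equidistant from its own prototype and the next one. Every cost fails on some permuted copy of such a cycle.

### 3.2 The Exact Threshold

Put $\delta_m=\frac m2\tan\frac\pi{2m}$. This sequence decreases strictly to $\pi/4$, starting from $\delta_2=1$ and $\delta_3=\sqrt3/2$.

**Theorem 4.** *Let $\delta,r\ge0$ and $\Lambda=\delta/\delta_K+\sqrt2\,r$.*

1. *If $\Lambda<1$, then $c_2$ recovers $\mathrm{Lip}(\delta,r)$.*
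2. *If $\Lambda\ge1$, then no cost recovers $\mathrm{Lin}(\delta,r)$.*
3. *If $\Lambda>1$, then there is $\mathbf x\in\mathrm{Lin}(\delta,r)$ in which the unique nearest prototype to $x_k$ is $f_{k+1}$ for every $k$, with indices modulo $K$.*

**Remark (every label can be wrong).** In part 3, take equal class proportions and any target classes supported sufficiently close to the points $x_k$. Let the cost be any strictly increasing function of the distance. Sending each sample to its nearest prototype satisfies the marginal constraints. It is therefore the unique optimal plan, and $w=0$ is dual optimal. Every assigned label is wrong, and each has a positive OT score.

**Remark (checking pairs of classes is not enough).** Let $K\ge3$, $r=0$, and let $\delta$ be slightly larger than $\delta_K$. Our example then satisfies
$$\|x_j-f_j\|+\|x_k-f_k\|<\|x_j-f_k\|+\|x_k-f_j\|\qquad\text{for all } j\ne k.\tag{1}$$
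So every pair of classes meets the two-class separation condition of Zhang et al. (2025, Section 3.1), although the $K$-class transport has accuracy zero.

### 3.3 The Euclidean Cost

Theorem 4 limits what $c_1$ can do, but gives no guarantee for it. Because the square root is concave, a shift that treats the classes unevenly might defeat $c_1$ well before it defeats $c_2$. The next theorem rules this out for linear shifts.

**Theorem 5.** *If $\frac4\pi\delta+\sqrt3\,r<1$, then $c_1$ recovers $\mathrm{Lin}(\delta,r)$ for every $K$.*

The proof rests on the following inequality.

**Lemma 6.** *Let $2\le m\le K$ and $u_i=f_{i+1}-f_i$ for $i\in[m]$, with indices modulo $m$. If $z_1,\dots,z_m$ are the columns of a matrix $Z$ with $\|Z\|\le\pi/4$, then*
$$\sum_{i=1}^m\|z_i\|\le\sum_{i=1}^m\|z_i-u_i\|.$$

By Theorem 4(3), no constant larger than $\pi/4$ works for all $m$.

## 4 Classification beyond the OT Threshold

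OT with a fixed cost couples the target samples only through the class counts. More can be recovered by comparing samples with one another.

**Definition.** For a target set $\mathcal T$ and a radius bound $r$, the *pair score* of the label $k$ at $x\in\mathcal T$ is
$$G(x,k)=\frac{\sqrt6}{2}-\sup_{\substack{x'\in\mathcal T\\ \|x-x'\|>2r}}\ \min_{j\ne k}\ \|(x-x')-(f_k-f_j)\|.$$
For $n$ samples, all pair scores can be computed in $O(n^2K^2d)$ operations.

**Theorem 7.**

1. *A fixed classifier $\mathbb R^d\to[K]$ that labels all of $\mathrm{Lin}(\delta,0)$ correctly exists if and only if $\delta<\sqrt{K/(2K-2)}$.*
2. *Let $v$ be $\delta$-Lipschitz and suppose $\delta+2\sqrt2\,r<\sqrt3/2$. Suppose every class occurs in $\mathcal T$, and class $k$ lies within distance $r$ of $f_k+v(f_k)$. Then $G(x,k)$ is positive for the true label of $x$ and negative for every other label.*
3. *If $K\ge3$ and $\delta\ge\sqrt3/2$, then two configurations in $\mathrm{Lin}(\delta,0)$ consist of the same points with different labels.*

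For linear shifts and radius zero, we obtain these thresholds.

| Method | Threshold for $\delta$, $K\ge3$ | Limit as $K\to\infty$ |
|---|---|---|
| Best classifier without adaptation | $\sqrt{K/(2K-2)}$ | $1/\sqrt2\approx0.707$ |
| OT with the Euclidean cost | between $\pi/4$ and $\delta_K$ | $\pi/4\approx0.785$ |
| OT with the best fixed cost | $\delta_K$ | $\pi/4\approx0.785$ |
| Best method using the unlabeled target | $\sqrt3/2$ | $\sqrt3/2\approx0.866$ |

With the $65$ classes of Office-Home, the interval in the second row has length below $2\cdot10^{-4}$.

## 5 Conclusion and Future Work

For simplex prototypes and collapsed target classes, OT with either $c_1$ or $c_2$ undoes every linear shift of size below $\pi/4$, whatever the number of classes. No fixed cost raises this constant.

Three questions remain for the Euclidean cost: whether its threshold equals $\delta_K$ at finite $K$, whether $\sqrt3$ can be replaced by $\sqrt2$ in Theorem 5, and which nonlinear shifts it tolerates. Our guarantees assume an exact simplex and bounded classes, and those for OT also assume the true class proportions. The pair score takes a supremum over samples, so it would need modification to handle outliers.

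## References

- D. Alvarez-Melis, S. Jegelka, T. Jaakkola. Towards optimal transport with global invariances. *AISTATS*, 2019.
- E. Asplund. A monotone convergence theorem for sequences of nonlinear mappings. *Proc. Sympos. Pure Math.* 18, 1970.
- N. Courty, R. Flamary, D. Tuia, A. Rakotomamonjy. Optimal transport for domain adaptation. *IEEE TPAMI* 39(9), 2017.
- A. Khodabandeh Yalabadi et al. Disentangling marginal capacity from geometry in optimal-transport label transfer. arXiv:2610.14853, 2026.
- F. Mémoli. Gromov–Wasserstein distances and the metric approach to object matching. *Found. Comput. Math.* 11, 2011.
- P. Naumann, J. Kauffmann, K.-R. Müller, G. Montavon. Reliable modeling of distribution shifts via displacement-reshaped optimal transport. arXiv:2605.04965, 2026.
- V. Papyan, X. Y. Han, D. Donoho. Prevalence of neural collapse during the terminal phase of deep learning training. *PNAS* 117(40), 2020.
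- A. Rakotomamonjy, R. Flamary, G. Gasso, M. Z. Alaya, M. Berar, N. Courty. Optimal transport for conditional domain matching and label shift. *Machine Learning* 111, 2022. arXiv:2006.08161.
- R. T. Rockafellar. Characterization of the subdifferentials of convex functions. *Pacific J. Math.* 17, 1966.
- C. Shin, J. Zhao, S. Cromp, H. Vishwakarma, F. Sala. OTTER: Effortless label distribution adaptation of zero-shot models. *NeurIPS*, 2024.
- Y. Zhang, S. Liu, A. Cloninger. OT Score: An OT based confidence score for prototype-assisted source free unsupervised domain adaptation. arXiv:2505.11669, 2025.

## Appendix A. Related Works

**Label-preserving OT.** The closest works are Zhang et al. (2025) and Rakotomamonjy et al. (2022). Proposition 1 of the latter derives correct class matching from cyclical monotonicity. Its explicit instances are the nearness condition and the positive definite shifts of Courty et al. (2017, Theorem 3.1). For arbitrary linear shifts of the simplex, nearness gives the first row of our table. We know of no earlier sharp threshold in this setting, and no lower bound covering all costs. Khodabandeh Yalabadi et al. (2026) study failures caused by the prescribed marginals. In our examples the marginals are correct.

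**Choice of cost.** Shin et al. (2024) transport with the negative log-probabilities of a pretrained classifier. Such costs are covered by Theorems 3 and 4. Costs adapted to the actual shift are not covered. These include costs fitted jointly with the plan (Alvarez-Melis et al., 2019) and costs built from known displacements (Naumann et al., 2026).

**Borrowed ideas.** Lemma 2 is the finite form of Rockafellar's (1966) construction of a potential. The polygon example in the introduction reflects the classical threshold $\pi/K$ for $K$-cyclic monotonicity of rotations (Asplund, 1970). Averaging over a symmetry group is a standard minimax device. The shift in Theorem 4 is the usual maximizer in the duality between operator and nuclear norms. Comparing pairs of points is the idea behind Gromov–Wasserstein matching (Mémoli, 2011); the pair score compares difference vectors in place of distances.

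## Appendix B. Proofs

Every permutation is a product of disjoint cycles, so it suffices to check recovery on single cycles. After renumbering the classes, a cycle is $\tau=(1\,2\,\cdots\,m)$ with $2\le m\le K$. Indices along it are taken modulo $m$.

Let $U$ have columns $u_i=f_{i+1}-f_i$. Then $\|u_i\|^2=2$ and $\langle f_i,u_i\rangle=-1$. Since the prototypes have equal norms,
$$c_2(x,i+1)-c_2(x,i)=-2\langle x,u_i\rangle.\tag{2}$$
The Gram matrix $L=U^\top U$ equals $2(I-T)$, where $T$ is the transition matrix of the simple random walk on the $m$-cycle. It is circulant, and its eigenvalue at frequency $l$ is $\omega_l^2$, where
$$\omega_l=|e^{2\pi\mathrm i l/m}-1|=2\sin\frac{\pi l}{m},\qquad 0\le l<m.$$
We use the classical identities
$$\sum_{l=1}^{m-1}\omega_l=2\cot\frac\pi{2m}=\frac m{\delta_m},\qquad\prod_{l=1}^{m-1}\omega_l=m.\tag{3}$$

### B.1 Proof of Lemma 2

If such a $w$ exists, summing the inequalities $c(x_k,k)-w_k<c(x_k,j)-w_j$ around a cycle proves recovery.

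Conversely, assume recovery. Give the directed edge $j\to k$ the length
$$\ell_{jk}=\min_{x\in\operatorname{supp}\nu_j}[c(x,k)-c(x,j)].$$
Every simple cycle has positive length. Hence, for some $\eta>0$, the lengths $\ell_{jk}-\eta$ admit no negative cycle. Let $w_k$ be the shortest-path distance from $1$ to $k$ for these lengths. Then $w_k\le w_j+\ell_{jk}-\eta$, so $g_w(x,j)\ge\eta$ on $\operatorname{supp}\nu_j$.

Subtracting $w_k$ from $c(x,k)$ changes the cost of every feasible plan by the same constant. The label-preserving plan sends each $x$ to the unique minimizer of $c(x,k)-w_k$. It is therefore the unique optimal plan, and its cost equals the dual value of $w$. ∎

### B.2 Proof of Theorem 3

Suppose $c_2$ fails on some $\mathbf x\in\mathcal X$ along $\tau$. By (2), the mean $a$ of the numbers $\langle x_i,u_i\rangle$, $i\in[m]$, is nonnegative.

Since $R_\tau u_i=u_{i+1}$, passing from $\mathbf x$ to $\tau\cdot\mathbf x$ permutes these numbers cyclically. The configuration
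$$\mathbf y=\frac1{1+a}\Big(a\,\mathbf f+\frac1m\sum_{l=0}^{m-1}\tau^l\cdot\mathbf x\Big)$$
therefore satisfies $\langle y_i,u_i\rangle=0$ for every $i\in[m]$. It lies in $\mathcal X$ by convexity and symmetry.

Let $t_i$ be the transposition of $i$ and $i+1$. The map $R_{t_i}$ is the reflection in $u_i^\perp$, so it fixes $y_i$. For an arbitrary cost $c$, define
$$D_i(\sigma)=c(R_\sigma y_i,\sigma(i+1))-c(R_\sigma y_i,\sigma(i)).$$
Then $D_i(\sigma t_i)=-D_i(\sigma)$, so $\sum_\sigma D_i(\sigma)=0$ for each $i$. Hence some $\sigma$ has $\sum_{i=1}^m D_i(\sigma)\le0$. This says that $c$ fails on $\sigma\cdot\mathbf y\in\mathcal X$ along the cycle $(\sigma(1)\,\cdots\,\sigma(m))$. ∎

### B.3 Proof of Theorem 4

Let $H=L^{1/2}$. Then $H\mathbf 1=0$, and $H_{ii}=1/\delta_m$ by (3). The binomial series gives
$$H=\sqrt2\Big(I-\sum_{n\ge1}b_nT^n\Big),\qquad b_n>0,\quad\sum_{n\ge1} b_n=1.$$
Thus $H_{ij}<0$ for $i\ne j$, and $\sum_{i\ne j}|H_{ij}|=\operatorname{tr}H$.

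Put $V=UH^+$, where $H^+$ is the pseudoinverse. Since $U\mathbf 1=0$, we have
$$U=VH,\qquad V^\top U=H,\qquad V\mathbf 1=0,\qquad\|V\|=1.$$

*Part 1.* Let $Z$ have columns $z_i=v(f_i)$ for $i\in[m]$. As $\|z_i-z_j\|^2\le2\delta^2$,
$$\operatorname{tr}(ZHZ^\top)=\frac12\sum_{i\ne j}|H_{ij}|\,\|z_i-z_j\|^2\le\delta^2\operatorname{tr}H .$$
Cauchy–Schwarz for the Frobenius inner product gives
$$\sum_i\langle z_i,u_i\rangle=\langle ZH^{1/2},VH^{1/2}\rangle_{\mathrm F}\le\delta\operatorname{tr}H=\frac{m\delta}{\delta_m}.$$
Since $\delta_m\ge\delta_K$,
$$\sum_i\langle x_i,u_i\rangle\le m\Big(-1+\frac\delta{\delta_m}+\sqrt2\,r\Big)\le m(\Lambda-1)<0 .$$
By (2), $c_2$ recovers $\mathbf x$.

*Part 2.* Take $m=K$ and $E=\delta VF^\top$. Then $\|E\|\le\delta$ and $Ef_k=\delta Ve_k$. Set
$$x_k=f_k+\delta Ve_k+\frac r{\sqrt2}\,u_k .$$
This configuration lies in $\mathrm{Lin}(\delta,r)$, and $\langle x_k,u_k\rangle=\Lambda-1\ge0$ for all $k$. So $c_2$ does not recover $\mathrm{Lin}(\delta,r)$. By Theorem 3, no cost does.

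*Part 3.* In the same configuration, for $j\ne k$,
$$\langle x_k-f_k,u_j\rangle=\delta H_{kj}+\frac r{\sqrt2}L_{kj}\le0,$$
with strict inequality for $j=k+1$. Hence $\langle x_k-f_k,f_j\rangle$ is nonincreasing along $j=k+1,k+2,\dots,k-1$, and is maximal on this list only at $j=k+1$.

Also $\langle f_k,f_j\rangle=-1/K$ for all $j\ne k$. So among the prototypes other than $f_k$, the unique nearest to $x_k$ is $f_{k+1}$. By (2), it is strictly nearer than $f_k$ when $\Lambda>1$.

*Inequality (1).* When $\Lambda=1$, the same argument shows that $\|x_k-f_j\|\ge\|x_k-f_k\|$ for $j\ne k$, with equality only for $j=k+1$. If $K\ge3$, we cannot have both $j=k+1$ and $k=j+1$. So (1) holds at $\Lambda=1$, and by continuity for slightly larger $\Lambda$. ∎

### B.4 Two Auxiliary Lemmas

The proof of Lemma 6 is a weighted version of the Cauchy–Schwarz step above. To control the effect of the weights, we need a substitute for $H^{1/2}$ that is close to diagonal for every $m$.

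**Lemma 8.** *For every $m\ge2$ there is a real, symmetric, invertible circulant $m\times m$ matrix $B$ with the following properties.*

1. *$B^4\succeq L$, and $\sum_iB_{ij}^2=4/\pi$ for every $j$.*
2. *$\rho:=\sum_{i:\,i\ne j}B_{ij}^2\le0.14$.*
3. *For all vectors $\zeta_1,\dots,\zeta_m$ in a Euclidean space,*
$$\sum_{i,j}B_{ij}^2\|\zeta_i-\zeta_j\|^2\le0.56\sum_j\Big\|\sum_iB_{ij}\zeta_i\Big\|^2 .$$

*Proof.* Let $y=\pi/(2m)$. Define $B$ by its eigenvalues
$$\kappa_l=\sqrt{\omega_l}\quad(l\ne0),\qquad\kappa_0=\sqrt{2(1/y-\cot y)} .$$
The power series of $(1/y-\cot y)/y$ has nonnegative coefficients. This function therefore increases from $1/3$ to a value below $1/2$ on $(0,\pi/4]$, which gives
$$\frac\pi{3m}\le\kappa_0^2\le\frac\pi{2m}\le\omega_1.\tag{4}$$
All $\kappa_l$ lie in $(0,\sqrt2]$ and $\kappa_l=\kappa_{m-l}$, so $B$ is real, symmetric and invertible. Write $\operatorname{avg}$ for the average over $l$ modulo $m$.

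*Part 1.* We have $\kappa_l^4\ge\omega_l^2$ for all $l$. By (3), $\sum_iB_{ij}^2=\operatorname{avg}\kappa_l^2=4/\pi$.

*Part 2.* By (3) and (4), $\prod_l\kappa_l^2\ge\pi/3>1$, so $\operatorname{avg}\log\kappa_l\ge0$. Consider
$$\varphi(t)=t-0.275\,t^2-0.425\log t,\qquad\varphi'(t)=-\frac{22t^2-40t+17}{40t}.$$
Its minimum on $(0,\sqrt2]$ is attained at $(20-\sqrt{26})/22$ or at $\sqrt2$. The values there are $0.7167\ldots$ and $0.7169\ldots$. Hence
$$B_{jj}=\operatorname{avg}\kappa_l\ge0.716+0.275\cdot\frac4\pi>1.066,$$
and $\rho\le4/\pi-1.066^2<0.14$.

*Part 3.* It suffices to treat scalars $\zeta_i$. Both sides are circulant quadratic forms. The matrix $(B_{ij}^2)$ has eigenvalue $\operatorname{avg}\kappa_l\kappa_{l+n}$ at frequency $n$. So the left side has eigenvalues
$$S_n=\operatorname{avg}(\kappa_{l+n}-\kappa_l)^2,$$
and we must show $S_n\le0.56\,\kappa_n^2$. The case $n=0$ is trivial, and by symmetry we may assume $1\le n\le m/2$.

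The left side is at most $4\rho\sum_i\zeta_i^2$, so $S_n\le0.56$. This settles the case $n\ge m/6$, where $\omega_n\ge1$.

Now let $n<m/6$. Concavity of the sine gives $6n/m\le\omega_n\le1$. We claim that $|\kappa_{l+n}-\kappa_l|\le\sqrt{\omega_n}\le1$ for all $l$. If neither index is $0$, this follows from the triangle inequality $|\omega_{l+n}-\omega_l|\le\omega_n$. If one index is $0$, it follows from $0<\kappa_0\le\kappa_n$.

The cyclic sequence $(\kappa_l)$ rises once and falls once, so its total variation is at most $2\sqrt2$. Therefore
$$S_n\le\operatorname{avg}|\kappa_{l+n}-\kappa_l|\le\frac{2\sqrt2\,n}{m}\le\frac{\sqrt2}3\,\omega_n<0.56\,\kappa_n^2 .\qquad∎$$

**Lemma 9.** *Let $-1\le\gamma\le0.12$, $\phi=(1+\gamma)^2$ and $\psi=\max\{4/5,\,(1+4\phi)/5\}$. Then*
$$Q:=1.14(\phi-\psi)^2+0.252(\phi-1)^2+0.315(\psi-1)^2\le\tfrac94\gamma^2 .$$

*Proof.* If $\phi\ge3/4$, then $\psi-1=\frac45(\phi-1)$, and
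$$Q=0.4992\,(\phi-1)^2\le\tfrac12\gamma^2(2+\gamma)^2\le\tfrac94\gamma^2 .$$

Otherwise $\psi=4/5$. Put $h=-\gamma$. Then $2h-h^2=1-\phi>1/4$, so $h>1/8$, and
$$Q=1.14\,(2h-h^2-0.2)^2+0.252\,(2h-h^2)^2+0.0126 .$$
We have $0<2-h-0.2/h\le2-2\sqrt{0.2}<1.11$. For $h\ge1/3$ this gives
$$Q/h^2\le1.14\cdot1.11^2+0.252\cdot\tfrac{25}9+0.0126\cdot9<2.22 .$$
For $1/8<h\le1/3$, we use $h^4\le h^3/3$:
$$\begin{aligned}\tfrac94h^2-Q&=-1.392h^4+5.568h^3-3.774h^2+0.912h-0.0582\\&\ge(h-\tfrac18)(5.104h^2-3.136h+0.52)+0.0068 .\end{aligned}$$
The quadratic factor has negative discriminant, so the last expression is positive. ∎

### B.5 Proof of Lemma 6

By continuity we may assume that every $z_i$ is nonzero. Define
$$\gamma_i=\frac{\|z_i\|-\|z_i-u_i\|}{\sqrt2},\qquad\phi_i=(1+\gamma_i)^2,\qquad\beta_i=\frac{\phi_i}{\|z_i\|},$$
and let $\psi_i$ be as in Lemma 9. We must show that $\sum_i\gamma_i\le0$. We do so by bounding
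$$M=\sum_i\beta_i\big(\langle z_i,u_i\rangle-1\big)$$
from both sides.

**Step 1: a lower bound.** The triangle inequality gives
$$0\le1+\gamma_i\le\sqrt2\,\|z_i\|\le\frac{\sqrt2\,\pi}4<1.12 .$$
In particular,
$$\beta_i\le\sqrt2\,(1+\gamma_i),\qquad\phi_i\le\frac{\pi^2}8<\frac54,\qquad\frac45\le\psi_i\le\frac65.\tag{5}$$
Since $\|u_i\|^2=2$,
$$\langle z_i,u_i\rangle-1=\tfrac12\big(\|z_i\|^2-\|z_i-u_i\|^2\big)=\sqrt2\,\gamma_i\|z_i\|-\gamma_i^2 .$$
Multiplying by $\beta_i$ and using (5), we get
$$M\ge\sqrt2\sum_i\big[\gamma_i(1+\gamma_i)^2-\gamma_i^2(1+\gamma_i)\big]=\sqrt2\sum_i(\gamma_i+\gamma_i^2).\tag{6}$$

**Step 2: using the norm constraint.** Let $\Xi=\big((\pi/4)^2I-Z^\top Z\big)^{1/2}$, and set
$$\zeta_i=\beta_i\,\Xi e_i,\qquad A_i=\frac\pi4\beta_i,\qquad C_i=\sqrt{\psi_i^2+\|\zeta_i\|^2}.$$
The vectors $(\beta_iz_i,\zeta_i)\in\mathbb R^d\times\mathbb R^m$ are pairwise orthogonal and have norms $A_i$. In particular, $A_i=\sqrt{\phi_i^2+\|\zeta_i\|^2}$. The reverse triangle inequality then gives
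$$(A_i-C_j)^2\le(\phi_i-\psi_j)^2+\|\zeta_i-\zeta_j\|^2.\tag{7}$$
By (5), $A_i^2\le\frac{\pi^2}8\phi_i\le\frac54\phi_i$. Hence $\|\zeta_i\|^2\le\phi_i(\frac54-\phi_i)\le\frac{25}{64}$, and so
$$\tfrac45\le C_i\le\tfrac75.\tag{8}$$

**Step 3: weighted Cauchy–Schwarz.** Take $B$ from Lemma 8. Then $U=\tilde VB^2$, where $\tilde V=UB^{-2}$ has norm at most $1$. Put $y_j=\sum_iB_{ij}\beta_iz_i$. Since $\|\tilde VBe_j\|^2\le4/\pi$,
$$\sum_i\beta_i\langle z_i,u_i\rangle=\sum_j\langle y_j,\tilde VBe_j\rangle\le\frac12\sum_j\Big(\frac4\pi C_j+\frac{\|y_j\|^2}{C_j}\Big).$$
By the orthogonality in Step 2,
$$\|y_j\|^2=\sum_iB_{ij}^2A_i^2-\Big\|\sum_iB_{ij}\zeta_i\Big\|^2 .$$
Every row and column of $(B_{ij}^2)$ sums to $4/\pi$. Thus $\sum_i\beta_i=\sum_{i,j}B_{ij}^2A_i$ and $\frac4\pi C_j=\sum_iB_{ij}^2C_j$. Completing the square yields
$$2M\le\sum_{i,j}B_{ij}^2\frac{(A_i-C_j)^2}{C_j}-\sum_j\frac1{C_j}\Big\|\sum_iB_{ij}\zeta_i\Big\|^2 .$$
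By (7) and (8),
$$2M\le\frac54\sum_{i,j}B_{ij}^2(\phi_i-\psi_j)^2+\bigg[\frac54\sum_{i,j}B_{ij}^2\|\zeta_i-\zeta_j\|^2-\frac57\sum_j\Big\|\sum_iB_{ij}\zeta_i\Big\|^2\bigg].$$
The bracket is nonpositive by Lemma 8(3), because $\frac54\cdot0.56=0.7<\frac57$. Therefore
$$M\le\frac58\sum_{i,j}B_{ij}^2(\phi_i-\psi_j)^2.\tag{9}$$

**Step 4: reduction to one variable.** For all real $a,b$ we have $(a-b)^2\le\frac95a^2+\frac94b^2$. Apply this to the terms with $i\ne j$, taking $a=\phi_i-1$ and $b=\psi_j-1$. The sum in (9) is then at most
$$\sum_i\Big[\Big(\frac4\pi-\rho\Big)(\phi_i-\psi_i)^2+\rho\Big(\frac95(\phi_i-1)^2+\frac94(\psi_i-1)^2\Big)\Big].$$
By the same elementary inequality, each summand is nondecreasing in $\rho$. We may thus replace $\rho$ by $0.14$. As $4/\pi-0.14<1.14$, Lemma 9 bounds the $i$-th summand by $\frac94\gamma_i^2$.

Combining this with (6) and (9) gives
$$\sqrt2\sum_i(\gamma_i+\gamma_i^2)\le M\le\frac{45}{32}\sum_i\gamma_i^2 .$$
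Since $45/32<\sqrt2$, we conclude that $\sum_i\gamma_i\le0$. ∎

### B.6 Proof of Theorem 5

Choose $\lambda\in(0,1)$ with $\delta\le\lambda\pi/4$ and $\sqrt3\,r<1-\lambda$. Fix a cycle and let $z_i=Ef_i$ for $i\in[m]$. The matrix $Z$ of these columns has norm at most $\delta$. Lemma 6, applied to $Z/\lambda$, gives
$$\sum_i\|z_i\|\le\sum_i\|\lambda u_i-z_i\| .$$

Since $\|z_i\|\le\lambda\pi/4<\|\lambda u_i\|$, the vector $\lambda u_i-z_i$ is nonzero, and its direction $n_i$ satisfies $\langle n_i,u_i\rangle>0$. The distance from $\lambda u_i$ to the line $\mathbb Rn_i$ is at most $\|z_i\|$. Hence
$$\langle n_i,u_i\rangle\ge\sqrt{2-\pi^2/16}>2/\sqrt3 .$$
It follows that
$$\|u_i-z_i\|\ge\langle n_i,u_i-z_i\rangle=\|\lambda u_i-z_i\|+(1-\lambda)\langle n_i,u_i\rangle>\|\lambda u_i-z_i\|+2r .$$
Summing over the cycle,
$$\sum_i\|x_i-f_{i+1}\|\ge\sum_i\big(\|u_i-z_i\|-r\big)>\sum_i\big(\|z_i\|+r\big)\ge\sum_i\|x_i-f_i\| .\qquad∎$$

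### B.7 Proof of Theorem 7

*Part 1.* As $E$ varies, $f_k+Ef_k$ fills the closed ball of radius $\delta\sqrt{1-1/K}$ around $f_k$. A correct fixed classifier exists exactly when these balls are disjoint, that is, when this radius is less than $1/\sqrt2$.

*Part 2.* Put $\eta=\sqrt2\,\delta+2r$. The hypothesis implies $\eta<\sqrt6/2$ and $\sqrt2-\eta>2r$. If $x$ and $x'$ belong to different classes $a$ and $b$, then
$$\|(x-x')-(f_a-f_b)\|\le\eta.\tag{10}$$
In particular $\|x-x'\|>2r$, whereas two samples of one class are within distance $2r$. So the supremum in $G(x,\cdot)$ runs over exactly the samples outside the class $a$ of $x$. By (10), $G(x,a)\ge\sqrt6/2-\eta>0$.

For $k\ne a$, choose $x'$ in class $k$. For every $j\ne k$,
$$\|(f_a-f_k)-(f_k-f_j)\|=\|e_a-2e_k+e_j\|\ge\sqrt6 .$$
Together with (10), this gives $G(x,k)\le\sqrt6/2-(\sqrt6-\eta)<0$.

*Part 3.* Let $R=R_{(1\,2\,3)}$, a rotation by $2\pi/3$ in one plane. The matrices $E=(R-I)/2$ and $E'=(R^{-1}-I)/2$ both have norm $\sqrt3/2$. The maps $I+E$ and $I+E'$ fix $f_k$ for $k>3$, and send $f_1,f_2,f_3$ onto the three edge midpoints of their triangle. The midpoint $(f_1+f_2)/2$ has label $1$ under the first shift and label $2$ under the second. ∎
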